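# Minimax estimation of the noise variance from noisy diffusion data

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stationary diffusion is observed at times $k\delta$, $1\le k\le N$, $\delta\le1$, with additive i.i.d. centred errors. The coefficients are unknown and Lipschitz, the drift is mean-reverting, and the diffusion coefficient is bounded above and below. The law of the errors is unknown and has eight moments. In order to estimate the diffusion coefficient, Schmisser (2012) first estimates the noise variance, with a quadratic risk of order $1/N+\delta^2$. We study how far this bound can be improved. An explicit estimator has a risk of order at most
$$\frac1N+\frac{\delta^6}{\big(\ln\ln(e^e+N\delta^6)\big)^6}.$$
If $\delta\le N^{-\beta}$ for some $\beta>1/12$, this is the minimax order, double logarithm included, even when the noise is known to be Gaussian. For all other steps it is optimal up to a factor $\ln^6N$. The risk $O(1/N)$ is attainable if and only if $N\delta^6$ is bounded. For fixed $\delta$, the minimax risk is of order $(\ln N)^{-6}$ if, in addition, the drift $b$ restores linearly, $b/\sigma^2$ is Lipschitz and the noise is sub-Gaussian. The lower bounds come from diffusions whose oscillating coefficients imitate a white noise.

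Running title: Noise variance for noisy diffusions
**Keywords**: diffusion process; lower bound; minimax risk; noise variance; noisy data.
**Subject Classification:** primary 62M05, secondary 62C20, 62G05

## 1 Introduction

Let $(X_t)$ be a stationary solution of
$$dX_t=b(X_t)dt+\sigma(X_t)dW_t, \tag{1}$$
with unknown coefficients $b$ and $\sigma$. The data are
$$Y_k=X_{k\delta}+\varepsilon_k,\qquad k=1,\dots,N, \tag{2}$$
where the errors are i.i.d., centred and independent of $(X_t)$, with unknown density $f$. We ask how accurately their variance $\tau^2$ can be estimated.

Pre-averaging estimators of $\sigma^2$ have to be corrected by an estimate of $\tau^2$. Schmisser (2012) uses half the mean squared increment of the data, and her Lemma 2 bounds its quadratic risk by
$$C\left(\frac1N+\delta^2\right). \tag{3}$$
On a fixed time interval, as in Zhang *et al.* (2005), the second term is negligible. Over a long horizon it is not. For parametric ergodic models, Nakakita and Uchida (2019) obtain the rate $\sqrt N$ for the same estimator under conditions which force $N\delta^2\to0$. When the hidden variables are i.i.d., Matias (2002) and Butucea and Matias (2005) show that the noise level can only be estimated at logarithmic rates. Gassiat *et al.* (2022) show that dependence in the signal can identify an unknown noise law. For the model (1)–(2), we know of no earlier lower bound for $\tau^2$ beyond the parametric one.

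We show that $\delta^2$ in (3) can be replaced by $\delta^6$, and by no higher power. A further factor, doubly logarithmic in $N\delta^6$, can be gained. Our main result (Theorem 3) is that nothing more can be gained when $\delta\le N^{-\beta}$ with $\beta>1/12$. If also $\delta\ge N^{-1/6}$, the same double logarithm governs the estimation of the mean diffusion coefficient $\mathbb E\,\sigma^2(X_0)$. For fixed $\delta$, and under Assumption 5 below, a non-linear estimator gains a full logarithm, and this is optimal too. These results concern the bound (3). They do not alter Schmisser's rates for the function $\sigma^2$, where other terms dominate.

The obstruction is the following. If $Z$ is a diffusion and $\chi$ is small and oscillates quickly, then $Z+\chi(Z)$ is again a diffusion. At the sampling times, $\chi(Z_{k\delta})$ looks like an independent error. A Lipschitz drift allows the amplitude $\omega^{-3}$ at frequency $\omega$, so everything depends on the lowest frequency at which the imitation escapes detection.

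Several ingredients are borrowed. The function $\chi$ plays the part of the corrector of periodic homogenisation (Bensoussan *et al.*, 1978). The near-uniformity of the phases is familiar from round-off errors (Delattre and Jacod, 1997). Our weights match moments in the manner of Lepski *et al.* (1999), and our local expansions are in the spirit of Stein (1972). The upper bounds use the spectral theory of the transition operator, as do Gobet *et al.* (2004), and a duality argument from control theory (see Fernández-Cara and Zuazua, 2000).

Section 2 gives the assumptions. Section 3 contains the estimators and the risk bounds. Section 4 constructs diffusions which imitate noise. The theorems are proved in Section 5 and the auxiliary results in the Appendix.

## 2 Model and assumptions

### 2.1 Assumptions

Throughout, $N\ge8$, $0<\delta\le1$, and $K\ge4$ is fixed. Unless stated otherwise, $c$ and $C$ are positive constants which depend only on $K$.

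**Assumption 1.** *The functions $b$ and $\sigma$ are $K$-Lipschitz, $|b(0)|\le K$ and $1/K\le\sigma\le K$.*

**Assumption 2.** *For $|x|\ge K$, $xb(x)\le-|x|/K$.*

**Assumption 3.** *The process is stationary. Its marginal density is written $\pi=e^{-U}/\sigma^2$, where $U'=-2b/\sigma^2$.*

**Assumption 4.** *The errors are centred, have a density $f$, and $\mathbb E\,\varepsilon_1^8\le K^8$.*

These are Assumptions 1–5 of Schmisser (2012) with uniform constants. Let $\Theta$ be the set of triples $(b,\sigma,f)$ which satisfy them. Let $\Theta_0\subset\Theta$ be defined by the following further condition.

**Assumption 5.** *For $|x|\ge K$, $xb(x)\le-x^2/K$. The function $b/\sigma^2$ is $K$-Lipschitz. For every real $t$, $\mathbb E\,e^{t\varepsilon_1}\le e^{Kt^2}$.*

For large $K$, the class $\Theta_0$ contains Schmisser's Models 1 and 2 with Gaussian or uniform noise. Finally, $\Theta_G\subset\Theta_0$ is the subclass in which $f$ is Gaussian.

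### 2.2 Spectral representation

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and the scalar product of $L^2(\pi)$. The process is reversible. Its semigroup is $P_t=e^{-tH}$, where $H\ge0$ is self-adjoint with quadratic form
$$\mathscr E(w)=\frac12\int\sigma^2(w')^2\pi .$$
Smooth compactly supported functions are dense in the domain of $\mathscr E$. Let $\iota(x)=x$, let $\mu$ be the spectral measure of $\iota$ for $H$, and set $\bar\sigma^2=\int\sigma^2\pi$.

**Proposition 1.** *Under Assumptions 1–3:*

**(i)** *$\pi(x)\le Ce^{-c|x|}$ and $\mathbb E(X_t-X_0)^4\le Ct^2$.*

**(ii)** *The correlation between square-integrable functions of $(X_s)_{s\le t}$ and of $(X_s)_{s\ge t+t'}$ is at most $e^{-ct'}$ in absolute value.*

**(iii)** *We have*
$$\frac12\mathbb E(X_t-X_0)^2=\int(1-e^{-\lambda t})\mu(d\lambda),\qquad\int\lambda\,\mu(d\lambda)=\frac{\bar\sigma^2}2,\qquad\int\lambda^3\mu(d\lambda)\le\frac{K^4}2 .$$

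## 3 Estimation

### 3.1 Notations

The minimax risk over a class $\Theta'$ is
$$\mathscr R(\Theta')=\inf_{\hat T}\sup_{\Theta'}\mathbb E(\hat T-\tau^2)^2,$$
where $\hat T$ ranges over all measurable functions of $Y_1,\dots,Y_N$. Thus $\mathscr R(\Theta_G)\le\mathscr R(\Theta_0)\le\mathscr R(\Theta)$. Put
$$\ell_N=\ln\ln(e^e+N\delta^6)\ge1,$$
and define
$$\hat V_k=\frac1{2(N-k)}\sum_{i=1}^{N-k}(Y_{i+k}-Y_i)^2,\qquad\hat\tau_d^2=\sum_{k=1}^d(-1)^{k-1}\binom dk\hat V_k .$$
For $d=1$ this is the estimator of (3). For $d=2$ it is, up to end effects, minus the first autocovariance of the increments (Roll, 1984). Extrapolation of lagged differences to lag zero is also used in regression (Tong and Wang, 2005).

### 3.2 Upper and lower bounds

**Theorem 1.** *Let $d=3+\lfloor\frac14\ln(1+N\delta^6)\rfloor$. Then*
$$\sup_\Theta\mathbb E(\hat\tau_d^2-\tau^2)^2\le C\left(\frac1N+\frac{\delta^6}{\ell_N^6}\right).$$

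**Theorem 2.** *We have $\mathscr R(\Theta_G)\ge c/N$ and*
$$\mathscr R(\Theta_0)\ge c\left(\frac1N+\frac{\delta^6}{\ln^6N}\right).$$

For small steps, it is Theorem 1 which is sharp.

**Theorem 3.** *For every $\beta>1/12$ there is $c_\beta>0$ such that, whenever $\delta\le N^{-\beta}$,*
$$\mathscr R(\Theta_G)\ge c_\beta\left(\frac1N+\frac{\delta^6}{\ell_N^6}\right).$$

**Corollary 1.** *For any sequence $\delta_N\in(0,1]$, $N\mathscr R(\Theta)$ is bounded if and only if $N\delta_N^6$ is bounded. The same holds for $\Theta_0$.*

Sufficiency follows from Theorem 1. For necessity, use Theorem 3 when $\delta_N\le N^{-1/10}$ and Theorem 2 otherwise.

**Corollary 2.** *Let $1/12<\beta\le1/6$ and $N^{-1/6}\le\delta\le N^{-\beta}$. For $N$ large enough, the minimax quadratic risk for $\bar\sigma^2$, over any of the three classes, lies between two positive multiples of $\delta^4/\ell_N^4$. The constants depend only on $K$ and $\beta$.*

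### 3.3 Estimation with a fixed step

When $\delta$ is fixed, Theorem 1 only gives $(\ln\ln N)^{-6}$. Let $\mathscr G_N$ be the convex hull of the functions $y\mapsto N^{1/8}\cos(\theta y+\phi)$, with $|\theta|\le\ln N$ and $\phi\in\mathbb R$. Consider the contrast and the estimator
$$\gamma_N(g)=\frac1{N-2}\sum_{k=2}^{N-1}\big(Y_k-g(Y_{k-1})\big)\big(Y_k-g(Y_{k+1})\big),\qquad\tilde\tau^2=\inf_{g\in\mathscr G_N}\gamma_N(g).$$

**Theorem 4.** *For each $\delta\in(0,1]$ there is a constant $C_\delta$, depending only on $K$ and $\delta$, such that*
$$\sup_{\Theta_0}\mathbb E(\tilde\tau^2-\tau^2)^2\le\frac{C_\delta}{\ln^6N}.$$

Here it is Theorem 2 which is sharp. In particular, some restriction on $\delta$ is needed in Theorem 3.

### 3.4 Convergence rates

The table gives orders of magnitude. Its first three lines, where $\delta=N^{-\beta}$, hold for both $\Theta$ and $\Theta_0$.

| step | bound (3) | minimax risk |
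|---|---|---|
| $\beta\ge1/6$ | $N^{-\min(1,2\beta)}$ | $N^{-1}$ |
| $1/12<\beta<1/6$ | $N^{-2\beta}$ | $N^{-6\beta}(\ln\ln N)^{-6}$ |
| $0<\beta\le1/12$ | $N^{-2\beta}$ | between $N^{-6\beta}(\ln N)^{-6}$ and $N^{-6\beta}(\ln\ln N)^{-6}$ |
| $\delta$ fixed, class $\Theta_0$ | $1$ | $(\ln N)^{-6}$ |

*Remark 1.* We do not determine the exact logarithmic factor in the third line, nor the exact rate over the larger class $\Theta$ for fixed $\delta$.

## 4 Examples

Let $Z$ be the stationary Ornstein–Uhlenbeck process $dZ_t=-Z_tdt+\sqrt2\,dW_t$, whose marginal law is $\mathscr N(0,1)$. Let $(\xi_k)$ be independent standard Gaussian variables, independent of $Z$.

**Lemma 1.** *There is a numerical constant $c_0\in(0,1)$ with the following property. Let $\Omega\ge1$, and let $\chi$ be smooth with $\|\chi^{(j)}\|_\infty\le c_0\Omega^{j-3}$ for $0\le j\le3$. Then there is a stationary diffusion $X$, which is a function of $Z$ and whose coefficients satisfy Assumptions 1, 2 and 5, such that*
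$$X_t=Z_t+\chi(Z_t)\quad\text{whenever }|Z_t|\le\Omega .$$

This identity holds at all the observation times outside an event of probability at most $2Ne^{-\Omega^2/2}$. A single frequency already gives a diffusion which imitates noise.

**Proposition 2.** *Let $\Omega^2=18\ln N/\delta$, $a=c_0\Omega^{-3}$ and $\chi(z)=a\cos(\Omega z)$, and let $X$ be given by Lemma 1. Let $(\phi_k)$ be i.i.d., uniform on $[0,2\pi]$ and independent of $(Z,\xi)$. Then the total variation distance between the laws of*
$$(X_{k\delta}+\xi_k)_{1\le k\le N}\qquad\text{and}\qquad(Z_{k\delta}+\xi_k+a\cos\phi_k)_{1\le k\le N}$$
*is at most $4/N^2$.*

For Theorem 3, the frequencies must be lowered to the order $(\ell_N/\delta)^{1/2}$. A frequency $\omega$ leaves a correlation of about $e^{-h\delta\omega^2}$ at lag $h$, and this can now be detected. We therefore superpose frequencies, and vary their intensities so that the changes in correlation cancel while the variance moves. The next lemma provides the weights.

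**Lemma 2.** *For all integers $n\ge2$ and $r\ge1$, there are real numbers $w_q$, $1\le q\le n^r$, such that*
$$\sum_qw_q=1,\qquad\sum_q|w_q|^{1/2}\le5^r,\qquad\Big|\sum_qw_q\ln q\Big|\le3r,$$
$$\sum_qw_q\,q^{4h}(\ln q)^j=0\qquad\text{for all integers }1\le h<n,\ 0\le j<r .$$

## 5 Proofs

### 5.1 Preliminary results

We use Le Cam's two-point bound. If two laws of the data are at total variation distance at most $1/2$, and the quantity to be estimated differs by $\Delta$ between them, then the minimax quadratic risk is at least $\Delta^2/16$.

From now on, $Z_k$ stands for $Z_{k\delta}$, $k\in\mathbb Z$. Sequences are indexed by $\mathbb Z$, and $|\cdot|$ is the Euclidean norm.

**Lemma 3.** *Let $F$ be a measurable function of $(x_1,\dots,x_N)$ with values in $[0,1]$. Let $\tau^2\in[1/2,1]$ and $G(x)=\mathbb EF(x+\tau\xi)$. Then $G$ extends to an entire function, and each of its derivatives is bounded when the imaginary part of the argument is bounded.*

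*Moreover, let $j\ge1$, $1\le p\le4$ and $|h_1|,\dots,|h_p|\le j$. For each $k$, let $y^k$ be a complex sequence supported in $[k-j,k+j]$ with $|y^k|\le1$. Then, for every real sequence $x$ and with a numerical constant $C$,*
$$\sum_{k=1}^N\big|\partial_{k+h_1}\cdots\partial_{k+h_p}G(x+y^k)\big|^2\le Cj .$$
*Each term of the sum is at most $C$.*

**Lemma 4.** *For a finitely supported real sequence $u\ne0$, define $v=v(u)$ by*
$$\frac1v=\frac1{2\sinh\delta}\sum_i(u_{i+1}-u_i)^2+\tanh(\delta/2)\,|u|^2 .$$
*There is a linear function $\eta$ of $(Z_k)$, with law $\mathscr N(0,v)$, such that $Z^\perp=(Z_k-\eta u_k)_k$ is independent of $\eta$.*

**Lemma 5.** *Under Assumptions 1–5, there is $C_1$, depending only on $K$, with the following property. If $\Lambda\ge1$, $\|w\|=1$ and $\mathscr E(w)\le\Lambda$, then*
$$\sup_{|\theta|\le C_1\sqrt\Lambda}\Big|\hat f(\theta)\int e^{\mathrm i\theta x}w(x)\pi(x)dx\Big|\ge e^{-C_1\Lambda},\qquad\text{where }\hat f(\theta)=\mathbb E\,e^{\mathrm i\theta\varepsilon_1}.$$

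### 5.2 Proof of Theorem 1

By Proposition 1 (iii), $\mathbb E\hat V_k=\tau^2+\int(1-e^{-k\lambda\delta})\mu(d\lambda)$. The binomial formula gives
$$\mathbb E\hat\tau_d^2=\tau^2+\int(1-e^{-\lambda\delta})^d\mu(d\lambda). \tag{4}$$
For $d\ge3$,
$$\frac{(1-e^{-u})^d}{u^3}\le\begin{cases}e^{-(d-3)/\sqrt d}&\text{if }0<u\le\frac12\ln d,\\ u^{-3}&\text{if }u>\frac12\ln d.\end{cases} \tag{5}$$
Since $\int\lambda^3d\mu\le C$, the bias is at most $C\delta^3/\ln^3d\le C\delta^3/\ell_N^3$.

For the variance, let $k\le d$, and note that $d\le N/2$. Put $D_i=X_{(i+k)\delta}-X_{i\delta}$ and $e_i=\varepsilon_{i+k}-\varepsilon_i$. The variables $2D_ie_i+e_i^2-2\tau^2$ are centred given $X$ and have bounded second moments. Those of indices $i$ and $j$ are uncorrelated unless $|i-j|\in\{0,k\}$. By Proposition 1,
$$|\mathrm{Cov}(D_i^2,D_j^2)|\le C(k\delta)^2e^{-c\delta(|i-j|-k)_+}.$$
Hence $\mathrm{Var}\,\hat V_k\le C\big(1+(k\delta)^2(k+1/\delta)\big)/N\le Ck^3/N$, and
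$$\mathrm{Var}\,\hat\tau_j^2\le\frac{C4^dd^3}N,\qquad1\le j\le d. \tag{6}$$
Finally, $4^dd^3\le Ce^{2d}\le C(1+N\delta^6)^{1/2}\le C(1+N\delta^6/\ell_N^6)$. $\square$

### 5.3 Proofs of Proposition 2 and Theorem 2

The diagonal entries of the inverse covariance matrix of $(Z_1,\dots,Z_N)$ are at most $\coth\delta$. Condition on the vector $S=(Z_i+\xi_i)_{1\le i\le N}$ and on the $Z_i$ with $1\le i\le N$, $i\ne k$. Then $Z_k$ is Gaussian, with variance at least
$$\frac1{1+\coth\delta}=\frac{1-e^{-2\delta}}2\ge\frac\delta3 .$$
The $j$-th Fourier coefficient of the conditional law of the phase $\Omega Z_k\bmod2\pi$ is therefore at most $e^{-j^2\Omega^2\delta/6}=N^{-3j^2}$ in modulus. So this law is within $2N^{-3}$ of the uniform law in total variation.

Replace the $N$ phases by $\phi_1,\dots,\phi_N$, one at a time. The joint law of $S$ and the phases changes by at most $2N^{-2}$ in all. The exceptional event of Lemma 1 has probability at most $2N^{-8}$. This proves Proposition 2.

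Both models of Proposition 2 belong to $\Theta_0$, and their noise variances are $1$ and $1+a^2/2$. Hence $\mathscr R(\Theta_0)\ge a^4/64=c\delta^6/\ln^6N$.

Now take the signal $Z$, with Gaussian noise of variance $1+N^{-1/2}$ or $1$. The Kullback divergence of the data is at most that of the noise vectors, which is at most $1/4$. Pinsker's inequality and the two-point bound give $\mathscr R(\Theta_G)\ge1/(16N)$. $\square$

### 5.4 Proof of Theorem 3

By Theorem 2, it is enough to prove $\mathscr R(\Theta_G)\ge c_\beta\delta^6/\ell_N^6$ for large $N$. In this proof, constants depend only on $\beta$. Limits are taken as $N\to\infty$, uniformly in all the other parameters.

#### 5.4.1 The hypotheses

Let $\gamma=\min\{1/50,(6\beta-1/2)/4\}$, and let $\kappa\in(0,1)$ be a constant to be chosen. Set
$$m=\lceil N^\gamma\rceil,\qquad r=\lceil2/\gamma\rceil,\qquad n=\lceil\ln(e^e+N\delta^6)\rceil,$$
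$$L=16r\ln n,\qquad\Omega=\sqrt{L/\delta},\qquad a=\kappa\Omega^{-3}.$$
Then $3\le n\le C\ln N$, $L\le C\ell_N$ and $a\le\delta^{3/2}$. Moreover,
$$m^3L\delta\to0,\qquad N^{1/2}m^{7/2}a^4\to0 . \tag{7}$$
The second limit is the reason for the condition $\beta>1/12$.

Take the weights of Lemma 2 and the frequencies $\omega_q=\big((L-4\ln q)/\delta\big)^{1/2}$. Then
$$\sum_qw_q\,e^{-h\delta\omega_q^2}\,\omega_q^{2j}=0,\qquad1\le h<n,\quad0\le j<r. \tag{8}$$
The frequencies lie in $[\sqrt3\,\Omega/2,\Omega]$, and two distinct ones differ by at least $2n^{-r}(L\delta)^{-1/2}$. Consequently a signed sum of one or three frequencies never vanishes. For large $N$, every non-zero signed sum $\theta$ of at most three frequencies satisfies
$$m^{-1/2}\le\delta\theta^2\le9L. \tag{9}$$

For $t\in[0,1]$, define
$$\chi_t(z)=\sqrt2\,a\sum_q\big(2|w_q|+tw_q\big)^{1/2}\cos(\omega_qz),\qquad\tau_t^2=1-ta^2 .$$
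Since $\|\chi_t^{(j)}\|_\infty\le\sqrt6\,5^r\kappa\,\Omega^{j-3}$, Lemma 1 applies when $\kappa$ is small. Adding Gaussian noise of variance $\tau_t^2$ gives an element of $\Theta_G$. The exceptional event of Lemma 1 has probability $o(1)$. We may therefore work with the sequence $\mathbf X=(Z_k+\chi_t(Z_k))_k$.

Let $F:\mathbb R^N\to[0,1]$ be measurable and let $\Pi(t)=\mathbb EF(\mathbf X+\tau_t\xi)$. We shall prove that
$$|\Pi'(t)|\le C\kappa^2+o(1). \tag{10}$$
For small $\kappa$ and large $N$, the laws of the data at $t=0$ and $t=1$ are then at distance at most $1/2$. Their noise variances differ by $a^2=\kappa^2\delta^3/L^3$, and the theorem follows.

#### 5.4.2 Local expansion

Fix $t$. Write $\chi=\chi_t$, $\dot\chi=\partial_t\chi_t$ and $G(x)=\mathbb EF(x+\tau_t\xi)$. Let $\mathbf X^{k,j}$ be obtained from $\mathbf X$ by replacing the coordinate of index $k+i$ by $Z_{k+i}$ for all $|i|<j$. Thus $\mathbf X^{k,0}=\mathbf X$, and $|\mathbf X^{k,j}-\mathbf X|\le Ca\sqrt m\to0$ for $j\le3m$.

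For $\mathbf h=(h_1,\dots,h_p)$, put $\partial_{k,\mathbf h}=\partial_{k+h_1}\cdots\partial_{k+h_p}$. For a function $A$ of a sequence $z=(z_i)$, put
$$T_j(A;\mathbf h)=\sum_{k=1}^N\mathbb E\Big[A\big((Z_{k+i})_i\big)\,\partial_{k,\mathbf h}G(\mathbf X^{k,j})\Big].$$
By the heat equation,
$$\Pi'(t)=T_0\big(\dot\chi(z_0);0\big)-\frac{a^2}2\,T_0(1;0,0). \tag{11}$$

Say that $A$ has *order* $p\in\{1,2,3\}$ if it is a linear combination of functions
$$\exp\{\mathrm i(\pm\omega_{q_1}z_{i_1}\pm\dots\pm\omega_{q_p}z_{i_p})\},\qquad|i_1|,\dots,|i_p|\le2m,$$
whose coefficients have absolute values summing to at most $Ca^p$. Call it *oscillating* if none of the total frequencies $\pm\omega_{q_1}\pm\dots\pm\omega_{q_p}$ is zero. By Lemma 2, $\chi(z_i)$ and $\dot\chi(z_i)$ have order one for $|i|\le2m$. Functions of order one or three are always oscillating.

Below, $A$ has order $p$, the vector $\mathbf h$ has length $p$ and entries in $[-2m,2m]$, and
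$$\epsilon=\sqrt{Nm}\,\big(a^4+e^{-\sqrt m/4}\big).$$
By (7), $m^3\epsilon\to0$. We need two rules.

*Taylor expansion.* Let $0\le j\le j'\le3m$. The difference $\mathbf X^{k,j}-\mathbf X^{k,j'}$ has coordinates $\chi(Z_{k+i})$ for $j\le|i|<j'$, and vanishes elsewhere. Therefore
$$T_j(A;\mathbf h)=\sum_{s=0}^{3-p}\frac1{s!}\sum_{j\le|i_1|,\dots,|i_s|<j'}T_{j'}\big(A\chi(z_{i_1})\cdots\chi(z_{i_s});\mathbf h,i_1,\dots,i_s\big)+O(m^{4-p}\epsilon). \tag{12}$$
Indeed, the integral remainder consists of $O(m^{4-p})$ fourth derivatives of $G$, with factors bounded by $Ca^4$. For each of them, Lemma 3 at $x=\mathbf X$ and the Cauchy–Schwarz inequality bound the sum over $k$ of the moduli by $C\sqrt{Nm}$.

*Gaussian damping.* Let $u$ vanish for $|i|\ge j$, and apply Lemma 4 to $u^k=(u_{i-k})_i$. Given $Z^\perp$, the sequence $\mathbf X^{k,j}$ is an affine function of $\eta$ with slope $u^k$. For an entire function $g$ which is bounded on horizontal strips, a contour shift gives $\mathbb E[e^{\mathrm i\theta\eta}g(\eta)]=e^{-\theta^2v/2}\,\mathbb Eg(\eta+\mathrm i\theta v)$. Hence, for a finitely supported real sequence $\zeta$ and $\theta=\sum_i\zeta_iu_i$,
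$$\mathbb E\Big[e^{\mathrm i\sum\zeta_iZ_{k+i}}\,\partial_{k,\mathbf h}G(\mathbf X^{k,j})\Big]=e^{-\theta^2v/2}\,\mathbb E\Big[e^{\mathrm i\sum\zeta_iZ^\perp_{k+i}}\,\partial_{k,\mathbf h}G(\mathbf X^{k,j}+\mathrm i\theta vu^k)\Big]. \tag{13}$$

These rules have three consequences.

**(a)** *If $j\in\{m,2m,3m\}$, and $A$ is oscillating and involves only the $z_i$ with $|i|\le j-m$, then $T_j(A;\mathbf h)=O(\epsilon)$.*

Use (13) with $u_i=\min\{1,(j-|i|)_+/m\}$. Then $\theta$ is the total frequency, $m\delta/2\le v\le2m\delta$ and $|u|^2\le6m$. By (9), $\theta^2v/2\ge\sqrt m/4$. By (7), the imaginary shift has norm at most $C(m^3L\delta)^{1/2}\to0$. Lemma 3 now gives $|T_j(A;\mathbf h)|\le C\sqrt{Nm}\,e^{-\sqrt m/4}$.

**(b)** *If $A$ has order three, then $T_j(A;\mathbf h)=O(m\epsilon)$ for every $j\le3m$.*

Apply (12) with $j'=3m$, and then (a).

**(c)** *If $A$ has order two, then $T_j(A;\mathbf h)=T_{j'}(A;\mathbf h)+O(m^2\epsilon)$ for $0\le j\le j'\le2m$.*

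Apply (12), and then (b) to the $O(m)$ terms with $s=1$.

Now expand the first term of (11) by (12), with $j=0$ and $j'=m$. The term $s=0$ is handled by (a), and the terms $s=2$ by (b). We obtain
$$T_0\big(\dot\chi(z_0);0\big)=\sum_{|h|<m}T_m\big(\dot\chi(z_0)\chi(z_h);0,h\big)+O(m^3\epsilon).$$
The definition of $\chi_t$ gives
$$\dot\chi(z_0)\chi(z_h)=\frac{a^2}2D_h+B_h,\qquad D_h=\sum_qw_q\cos\big(\omega_q(z_h-z_0)\big),$$
where $B_h$ is oscillating of order two. By (c) with $j'=2m$, followed by (a), $T_m(B_h;0,h)=O(m^2\epsilon)$.

Since $D_0=1$, rule (c) shows that the term $h=0$ cancels the second term of (11), up to $O(m^2\epsilon)$. Using (c) once more for $|h|\ge n$, we reach
$$\Pi'(t)=\frac{a^2}2\sum_{0<|h|<n}T_m(D_h;0,h)+\frac{a^2}2\sum_{n\le|h|<m}T_{|h|}(D_h;0,h)+o(1). \tag{14}$$

#### 5.4.3 Long lags

Let $n\le|h|<m$. Use (13) with $j=|h|$ and $u_i=(1-|i|/|h|)_+$. Then $|\theta|=\omega_q$ and $|h|\delta/2\le v\le2|h|\delta$, and the imaginary shift again tends to zero. As $\delta\omega_q^2\ge3L/4\ge8$, Lemma 3 gives
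$$|T_{|h|}(D_h;0,h)|\le C\sqrt{N|h|}\,e^{-2|h|}.$$
The second part of (14) is therefore bounded by
$$Ca^2\sqrt N\,e^{-n}\le C\kappa^2\frac{\sqrt{N\delta^6}}{e^e+N\delta^6}\le C\kappa^2 .$$

#### 5.4.4 Short lags

Let $0<h<n$. Negative lags are treated by reflecting $u$. Take $u_i=i/h$ for $0\le i\le h$, $u_i=(m-i)/(m-h)$ for $h\le i\le m$, and $u_i=0$ elsewhere. Then $|u|^2\le m$ and, for large $N$,
$$\frac1v\le\frac1{2\delta}\Big(\frac1h+\frac1{m-h}+m\delta^2\Big)\le\frac{1+3h/m}{2\delta h}.$$
We have $Z_{k+h}-Z_k=\eta+S^\perp$, where $S^\perp=Z^\perp_{k+h}-Z^\perp_k$ is centred, Gaussian and independent of $\eta$. The variance of $Z_{k+h}-Z_k$ is at most $2\delta h$. Thus $s^2:=2\delta h-v$ satisfies
$$\mathrm{Var}\,S^\perp\le s^2\le6\delta h^2/m .$$
For real $\omega$, formula (13) reads
$$\mathbb E\big[e^{\mathrm i\omega(Z_{k+h}-Z_k)}\partial_k\partial_{k+h}G(\mathbf X^{k,m})\big]=e^{-h\delta\omega^2}\Phi(\omega),$$
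where
$$\Phi(\omega)=e^{\omega^2s^2/2}\,\mathbb E\big[e^{\mathrm i\omega S^\perp}\partial_k\partial_{k+h}G(\mathbf X^{k,m}+\mathrm i\omega vu^k)\big].$$
The function $\Phi$ is entire. On the complex disc $|\omega|\le\Omega_*:=\sqrt{m/\delta}\,/n$, we have $|\omega|^2s^2\le6$ and $|\omega|v|u|\le2m\sqrt\delta\to0$. By Lemma 3, $|\Phi|\le C$ on this disc.

Since $\Omega/\Omega_*\to0$, Cauchy's estimates show that, on $[-\Omega,\Omega]$, the even part of $\Phi$ differs from a polynomial in $\omega^2$ of degree less than $r$ by at most
$$C(\Omega/\Omega_*)^{2r}=C(n^2L/m)^r.$$
Evaluate at $\omega_q$, multiply by $w_qe^{-h\delta\omega_q^2}$ and sum over $q$. By (8), the polynomial contributes nothing. Summing over $k$ gives
$$|T_m(D_h;0,h)|\le CN(n^2L/m)^r .$$
Since $m^r\ge N^2$, the first part of (14) is $o(1)$. This proves (10) and Theorem 3. $\square$

### 5.5 Proof of Corollary 2

With $d$ as in Theorem 1, estimate $\bar\sigma^2$ by $\frac2\delta\sum_{j=1}^d(\hat\tau_j^2-\hat\tau_d^2)/j$. For $y=1-e^{-u}$ we have $u=\sum_{j\ge1}y^j/j$, so that (5) gives
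$$\Big|u-\sum_{j=1}^d\frac{y^j-y^d}j\Big|\le(u+1+\ln d)\,y^d\le\frac{Cu^3}{\ln^2d}.$$
By (4) and Proposition 1 (iii), the bias is at most $C\delta^2/\ell_N^2$. By (6), the variance is at most $Ce^{2d}/(N\delta^2)$. This is at most $C\delta^4/\ell_N^4$, because $N\delta^6\ge1$.

For the lower bound, take the two hypotheses of Section 5.4. On $\{|Z_0|<\Omega\}$ we have $\sigma^2(X_0)=2(1+\chi_t'(Z_0))^2$. Using $\mathbb Ee^{\mathrm i\theta Z_0}=e^{-\theta^2/2}$ and (9),
$$\bar\sigma^2=2+2a^2\sum_q(2|w_q|+tw_q)\,\omega_q^2+O(e^{-N^c}).$$
By Lemma 2, $\sum_qw_q\omega_q^2\ge(L-12r)/\delta\ge\Omega^2/4$. As $\delta\ge N^{-1/6}$, the error term is negligible, and the values at $t=0$ and $t=1$ differ by at least $c\delta^2/\ell_N^2$. The two-point bound applies. $\square$

### 5.6 Proof of Theorem 4

Constants may now depend on $\delta$. Let $B=N^{1/8}$ and $\bar g(x)=\mathbb Eg(x+\varepsilon_1)$. Given $(X_{k\delta},\varepsilon_k)$, the variables $g(Y_{k-1})$ and $g(Y_{k+1})$ are independent. By reversibility, both have conditional mean $P_\delta\bar g(X_{k\delta})$. Hence
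$$\mathbb E\gamma_N(g)=\tau^2+\|\iota-P_\delta\bar g\|^2 .$$
With $\rho=\inf_{g\in\mathscr G_N}\|\iota-P_\delta\bar g\|$, it follows that
$$|\tilde\tau^2-\tau^2|\le\rho^2+\sup_{g\in\mathscr G_N}|\gamma_N(g)-\mathbb E\gamma_N(g)|. \tag{15}$$

*Stochastic term.* For $p=0,1,2$, let $M_p(\theta,\theta')$ be the centred empirical mean of $Y_k^pe^{\mathrm i\theta Y_{k-1}+\mathrm i\theta'Y_{k+1}}$. The supremum in (15) is at most $4B^2\max_p\sup_{|\theta|,|\theta'|\le\ln N}|M_p|$.

By Proposition 1, each of $M_p$, $\partial_\theta M_p$, $\partial_{\theta'}M_p$ and $\partial_\theta\partial_{\theta'}M_p$ has second moment at most $C/N$. On a unit square, $\sup|M_p|$ is at most the sum of the integrals of the moduli of these four functions. Summing over $O(\ln^2N)$ squares, the supremum in (15) has second moment at most $CN^{-1/2}\ln^2N$.

*Approximation term.* It remains to show that $\rho^2\le C/\ln^3N$. Since $\rho\le\|\iota\|\le C$, we may suppose that $N$ is large and that $\rho>0$. Project $\iota$ on the closure of the convex set $\{P_\delta\bar g:g\in\mathscr G_N\}$. Let $e$ be the normalised residual and let $w=P_\delta e$. Then
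$$\rho=\langle\iota,e\rangle-\sup_{g\in\mathscr G_N}\langle\bar g,w\rangle=\langle\iota,e\rangle-B\sup_{|\theta|\le\ln N}\Big|\hat f(\theta)\int e^{\mathrm i\theta x}w\pi\Big|. \tag{16}$$

Set $\Lambda=\ln N/(16(C_1+1))$, and suppose that $\|w\|>\exp(-\delta\Lambda)$. The spectral measure $\nu$ of $w/\|w\|$ is a probability measure, and
$$\int\exp(2\delta\lambda)\,\nu(d\lambda)=\|w\|^{-2}\le\exp(2\delta\Lambda).$$
Jensen's inequality gives $\mathscr E(w/\|w\|)=\int\lambda\,d\nu\le\Lambda$. Lemma 5 and (16) then give
$$\rho\le\|\iota\|-B\exp(-(C_1+1)\Lambda)=\|\iota\|-N^{1/16}<0,$$
a contradiction.

So $\|w\|\le\exp(-\delta\Lambda)$, and the spectral projection of $e$ on $[0,\Lambda/2]$ has norm at most $\exp(-\delta\Lambda/2)$. By Proposition 1 (iii), the projection of $\iota$ on $(\Lambda/2,\infty)$ has norm at most $C\Lambda^{-3/2}$. Therefore $\rho\le\langle\iota,e\rangle\le C\Lambda^{-3/2}$. $\square$

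## A Proofs of Proposition 1 and Lemmas 1–5

### A.1 Proof of Proposition 1

**(i)** The function $U'$ is bounded on $[-K,K]$, and $\mathrm{sign}(x)U'(x)\ge2/K^3$ outside. Hence $U(y)-U(x)\ge c(y-x)-C$ for $0\le x\le y$, and symmetrically on the negative half-line. Normalisation gives $|U(0)|\le C$, and the bound on $\pi$ follows. The moment bound follows from the Burkholder inequality for $t\le1$, and from stationarity for $t>1$.

**(ii)** The same inequality for $U$ gives $\int_x^\infty\pi\le C\pi(x)$ for $x\ge0$. For smooth compactly supported $w$,
$$I:=\int_0^\infty(w-w(0))^2\pi=2\int_0^\infty(w(x)-w(0))\,w'(x)\Big(\int_x^\infty\pi\Big)dx\le C\sqrt{I\,\mathscr E(w)} .$$
Together with the negative half-line, this gives $\mathrm{Var}_\pi(w)\le C\mathscr E(w)$. So $H$ has a spectral gap at least $c$, and the Markov property gives (ii).

**(iii)** The first identity is the spectral theorem, and the second is $\mathscr E(\iota)=\bar\sigma^2/2$. Since $P_t\iota-\iota=\int_0^tP_sb\,ds$, we have $H\iota=-b$. Hence $\int\lambda^3d\mu=\mathscr E(b)\le K^4/2$. $\square$

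### A.2 Proof of Lemma 1

Fix a smooth function $\psi$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Let $\tilde\chi(z)=\chi(z)\psi(z/\Omega)$. With numerical constants, $(1+|z|)|\tilde\chi^{(j)}(z)|\le Cc_0$ for $j\le2$, and $|\tilde\chi'''|\le Cc_0$. For small $c_0$, the map $\Psi(z)=z+\tilde\chi(z)$ is a diffeomorphism. By Itô's formula, $X=\Psi(Z)$ solves (1) with
$$\sigma(\Psi(z))=\sqrt2\,(1+\tilde\chi'(z)),\qquad b(\Psi(z))=-z(1+\tilde\chi'(z))+\tilde\chi''(z).$$
The functions $\sigma(x)-\sqrt2$, $b(x)+x$ and $b(x)/\sigma^2(x)+x/2$ are thus uniformly $O(c_0)$, and so are their first derivatives. As $K\ge4$, the assumptions hold for small $c_0$. $\square$

### A.3 Proof of Lemma 2

For $1\le p\le n$, let $\alpha_p=\prod_{i\le n,\,i\ne p}(1-p^4/i^4)^{-1}$. These are the values at $0$ of the Lagrange polynomials with nodes $1^4,\dots,n^4$. Hence $\sum_p\alpha_p=1$, and $\sum_p\alpha_pp^{4h}=0$ for $1\le h<n$. Also
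$$\prod_{i\ne p}\Big|1-\frac{p^2}{i^2}\Big|^{-1}=\frac{2(n!)^2}{(n-p)!\,(n+p)!}\le2,\qquad\prod_{i\ne p}\Big(1+\frac{p^2}{i^2}\Big)\ge2^{p-1}.$$
So $|\alpha_p|\le2^{2-p}$, which gives $\sum_p|\alpha_p|^{1/2}\le5$ and $\sum_p|\alpha_p|\ln p\le3$.

Define $w_q$ by $\sum_qw_qq^z=(\sum_p\alpha_pp^z)^r$. At $z=0$, this function equals $1$ and has derivative $r\sum_p\alpha_p\ln p$. It has a zero of order at least $r$ at each point $z=4h$, $1\le h<n$. The bound on $\sum_q|w_q|^{1/2}$ follows from the subadditivity of the square root. $\square$

### A.4 Proof of Lemma 3

For real $x$ and finitely supported $y$,
$$G(x+y)=\mathbb E\big[F(x+\tau\xi)\,e_y(\xi)\big],\qquad e_y(\xi)=\exp\Big(\sum_i\frac{y_i\xi_i}\tau-\sum_i\frac{y_i^2}{2\tau^2}\Big).$$
Taking $y$ complex gives the entire extension and the boundedness of the derivatives.

The $k$-th derivative in the statement equals $\mathbb E[F(x+\tau\xi)\Gamma_k]$, where $\Gamma_k$ is the corresponding derivative of $e_y$ at $y=y^k$. Since $\mathbb Ee_y=1$ for all $y$, the variable $\Gamma_k$ is centred. It is the product of $e_{y^k}$ and of a polynomial of degree at most four, in at most four coordinates, with bounded coefficients. As $|y^k|\le1$, we get $\mathbb E|\Gamma_k|^2\le C$, which bounds each term.

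Finally, $\Gamma_k$ depends only on the $\xi_i$ with $|i-k|\le j$. Hence, for all complex numbers $c_k$,
$$\Big|\sum_kc_k\,\mathbb E[F(x+\tau\xi)\Gamma_k]\Big|^2\le\mathbb E\Big|\sum_kc_k\Gamma_k\Big|^2\le Cj\sum_k|c_k|^2 .$$
The result follows by duality. $\square$

### A.5 Proof of Lemma 4

Let $\varrho=e^{-\delta}$. The innovations $Z_{i+1}-\varrho Z_i$ are independent, with variance $1-\varrho^2$. The formula for $v$ can be rewritten as $1/v=\sum_i(u_{i+1}-\varrho u_i)^2/(1-\varrho^2)$. Set
$$\eta=\frac v{1-\varrho^2}\sum_i(u_{i+1}-\varrho u_i)(Z_{i+1}-\varrho Z_i).$$
Then $\mathrm{Var}\,\eta=v$ and $\mathrm{Cov}(\eta,Z_k)=v\sum_{i<k}(u_{i+1}-\varrho u_i)\varrho^{k-i-1}=vu_k$. So $\eta$ and $Z^\perp$ are jointly Gaussian and uncorrelated. $\square$

### A.6 Proof of Lemma 5

By Assumption 5, $U'$ is $2K$-Lipschitz, $xU'(x)\ge cx^2-C$, and $cx^2-C\le U(x)\le C(1+x^2)$. Put $\varphi(z)=\int e^{\mathrm izx}w\pi\,dx$. On the real line, $|\varphi|\le1$.

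*Step 1: confinement.* For smooth compactly supported $w$,
$$\int xU'w^2e^{-U}=\int(w^2+2xww')e^{-U}.$$
The Cauchy–Schwarz inequality gives $\int x^2w^2\pi\le C(\|w\|^2+\mathscr E(w))$, and this extends by density. Hence the function $\psi=we^{-U/2}/\sigma^2$ satisfies
$$c\le\int\psi^2dx\le C,\qquad\int\big((\psi')^2+x^2\psi^2\big)dx\le C\Lambda .$$

*Step 2: a point where $\varphi$ is not too small.* Introduce the windows
$$k_y(x)=\exp\Big(-\tfrac12\big[U(x)-U(y)-U'(y)(x-y)\big]-K(x-y)^2\Big).$$
They satisfy $e^{-3K(x-y)^2/2}\le k_y(x)\le e^{-K(x-y)^2/2}$ and $|k_y'(x)|\le3K|x-y|\,k_y(x)$. Let $J(y,\zeta)=\int\psi k_ye^{\mathrm i\zeta x}dx$. By Plancherel's formula and Step 1,
$$\iint|J|^2\,dy\,d\zeta\ge c,\qquad\iint(y^2+\zeta^2)|J|^2\,dy\,d\zeta\le C\Lambda .$$
So there is a point with $y^2+\zeta^2\le C\Lambda$ and $|J(y,\zeta)|\ge c\Lambda^{-1/2}$. Now
$$J(y,\zeta)=\int w\pi\,\exp\Big(\tfrac12U(y)+\tfrac12U'(y)(x-y)-K(x-y)^2+\mathrm i\zeta x\Big)dx .$$
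The exponential is a modulated Gaussian function of height at most $e^{C\Lambda}$. By Fourier inversion,
$$c\Lambda^{-1/2}\le e^{C\Lambda}\int|\varphi(\theta)|\,e^{-(\theta-\zeta)^2/(4K)}d\theta .$$
Let $R=C_2\sqrt\Lambda$. For $C_2$ large enough, the region $|\theta|>R$ contributes less than half of the left-hand side. Hence $|\varphi(\theta_0)|\ge e^{-C\Lambda}$ for some $\theta_0\in[-R,R]$.

*Step 3: the noise.* The functions $\varphi$ and $\hat f$ are entire and bounded by $e^{C(1+|z|^2)}$. Both are thus bounded by $e^M$ on $|z|\le3R$, with $M=C\Lambda$.

The function $M-\ln|\varphi|$ is non-negative and superharmonic on this disc. The Poisson kernel of the circle $|z|=2R$ at $\theta_0$ is at least $1/3$. So the mean of $\ln|\varphi|$ on this circle is at least $-C\Lambda$. The mean of $\ln|\hat f|$ is at least $\ln|\hat f(0)|=0$. Therefore $|\varphi(z_0)\hat f(z_0)|\ge e^{-C\Lambda}$ for some $z_0$ with $|z_0|=2R$.

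Let $s=\sup_{[-R,R]}|\varphi\hat f|\le1$. In the disc $|z|<3R$ slit along $[-R,R]$, the harmonic measure $\varpi$ of the slit seen from $z_0$ is at least a numerical constant $\varpi_0>0$, by scaling and compactness. The maximum principle for $\ln|\varphi\hat f|$ gives
$$e^{-C\Lambda}\le s^{\varpi}e^{2M(1-\varpi)}\le s^{\varpi_0}e^{2M}.$$
Hence $s\ge e^{-C\Lambda}$ for a larger constant $C$. $\square$

## References

Bensoussan, A., Lions, J.-L. and Papanicolaou, G. (1978) *Asymptotic analysis for periodic structures*. North-Holland, Amsterdam.

Butucea, C. and Matias, C. (2005) Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model. *Bernoulli*, 11 (2) pp. 309–340.

Delattre, S. and Jacod, J. (1997) A central limit theorem for normalized functions of the increments of a diffusion process, in the presence of round-off errors. *Bernoulli*, 3 (1) pp. 1–28.

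Fernández-Cara, E. and Zuazua, E. (2000) The cost of approximate controllability for heat equations: the linear case. *Adv. Differential Equations*, 5 pp. 465–514.

Gassiat, É., Le Corff, S. and Lehéricy, L. (2022) Deconvolution with unknown noise distribution is possible for multivariate signals. *Ann. Statist.*, 50 (1) pp. 303–323.

Gobet, E., Hoffmann, M. and Reiß, M. (2004) Nonparametric estimation of scalar diffusions based on low frequency data. *Ann. Statist.*, 32 (5) pp. 2223–2253.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999) On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 113 (2) pp. 221–253.

Matias, C. (2002) Semiparametric deconvolution with unknown noise variance. *ESAIM Probab. Statist.*, 6 pp. 271–292.

Nakakita, S.H. and Uchida, M. (2019) Inference for ergodic diffusions plus noise. *Scand. J. Statist.*, 46 (2) pp. 470–516.

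Roll, R. (1984) A simple implicit measure of the effective bid-ask spread in an efficient market. *J. Finance*, 39 (4) pp. 1127–1139.

Schmisser, E. (2012) Non-parametric estimation of the diffusion coefficient from noisy data. *Stat. Inference Stoch. Process.*, 15 (3) pp. 193–223. Statements are numbered as in the preprint version.

Stein, C. (1972) A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. *Proc. Sixth Berkeley Symp. Math. Statist. Probab.*, vol. 2, pp. 583–602.

Tong, T. and Wang, Y. (2005) Estimating residual variance in nonparametric regression using least squares. *Biometrika*, 92 (4) pp. 821–830.

Zhang, L., Mykland, P.A. and Aït-Sahalia, Y. (2005) A tale of two time scales: determining integrated volatility with noisy high-frequency data. *J. Amer. Statist. Assoc.*, 100 (472) pp. 1394–1411.
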